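# A short proof of the limit theorems for fully functional structural break detection and dating

Claude

*Autonomous unpublished manuscript*

**Abstract**

Short proofs are given for the limit theorems of Aue, Rice and Sönmez (2018) on the fully functional CUSUM detector and break date estimator. The null limit is derived from Doob's inequality and Donsker's theorem for independent vectors, without quoting any limit theorem for dependent variables. The break date estimator is shown to maximize a scalar CUSUM process exactly, so that a single error bound covers fixed and shrinking breaks. Second moments suffice throughout. The original fixed break statement needs two corrections, and examples show that both are necessary.

**Keywords:** Change-point analysis; Functional time series; Invariance principle; Structural breaks

**MSC 2010:** Primary: 62M10, 60F17; Secondary: 62G20

## 1 Introduction

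This paper revisits the large-sample theory for a break in the mean of a functional time series. Aue et al. (2018), henceforth ARS, test for such a break with the maximal norm of the functional CUSUM process, and date it by the location of that maximum. They obtain the null distribution of the detector and the limit distributions of the estimator for errors that are $L^p$-$m$-approximable in the sense of Hörmann and Kokoszka (2010).

The proof of the null limit in ARS leaves the main work to an invariance principle of Jirak (2013), which sharpens one of Berkes et al. (2013). Sharipov et al. (2016) treat a different dependence condition, and recent extensions are due to Kirch et al. (2026) and Heinrichs and Rodríguez (2026). The most economical established route appears to be martingale approximation followed by an invariance principle for vector-valued martingales; see Dedecker and Merlevède (2003) and Cuny (2017). For the estimator, ARS follow Aue et al. (2009) and expand a difference of squared norms into four inner products on each side of the break. These are estimated near the break and far from it, first for fixed and then for shrinking breaks.

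Two observations shorten these arguments. First, conditioning a block sum on the innovations inside the block makes the blocks independent, and the error is a martingale difference up to a telescoping term. Doob's inequality then reduces the invariance principle to the classical Donsker theorem. No martingale central limit theorem, ergodic theorem or tightness criterion for paths is needed. Second, the longest of finitely many vectors also has the largest projection onto its own direction. The estimator therefore maximizes a *linear* function of the CUSUM process, and no square has to be expanded.

The theorems are those of ARS, and several ingredients of the proofs are classical. The martingale decomposition is that of Gordin (1969). The bound justifying it is of the kind used by Cerovecki and Hörmann (2017). Conditioning on finitely many innovations is familiar from Billingsley (1968, Section 21), and transferring a one-block estimate to whole paths by a maximal inequality is in the spirit of Major (1978). Localizing a break with a Hájek–Rényi inequality follows Bai (1994). Torgovitski (2016) and Wang and Samworth (2018) project onto estimated break directions to construct new procedures. Here such a projection serves to analyze the original estimator. The contribution is the resulting short proof.

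Section 2 states the results. They are proved in Section A from two lemmas established in Section B. Section C contains the examples. References to ARS are to the August 2017 preprint and its supplement, whose theorem numbers are kept. The covariance estimation in their Section 3 is not considered.

## 2 Main results

Let $H=L^2[0,1]$, with norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$. For a real or $H$-valued random variable $Y$, write $|Y|_2=(\mathbb E\|Y\|^2)^{1/2}$. The observations are
$$X_i=\mu+\delta\,\mathbb 1\{i>k^*\}+\varepsilon_i,\qquad 1\le i\le n, \tag{2.1}$$
where $\mu,\delta\in H$, $k^*=\lfloor\theta n\rfloor$ and $\theta\in(0,1)$. The break function $\delta$ may depend on $n$.

**Assumption 2.1.** *The errors are centered, $|\varepsilon_0|_2<\infty$, and*

*(a) $\varepsilon_i=g(\eta_i,\eta_{i-1},\dots)$, $i\in\mathbb Z$, for a measurable $H$-valued map $g$ and iid random elements $\eta_i$ of a measurable space;*

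*(b) with $(\eta_i')$ an independent copy of $(\eta_i)$ and $\varepsilon_\ell'=g(\eta_\ell,\dots,\eta_1,\eta_0',\eta_{-1}',\dots)$,*
$$\nu=\sum_{\ell\ge1}\nu_\ell<\infty,\qquad\text{where }\nu_\ell=|\varepsilon_\ell-\varepsilon_\ell'|_2 .$$

ARS impose the same summability on the $L^p$ norms for some $p>2$, which is a stronger requirement. Model (2.1) and Assumption 2.1 are in force throughout. The CUSUM process, the detector and the estimator are
$$S^0_{n,k}=\frac1{\sqrt n}\Big(\sum_{i=1}^kX_i-\frac kn\sum_{i=1}^nX_i\Big),\qquad T_n=\max_{1\le k\le n}\|S^0_{n,k}\|^2,\qquad \hat k_n^*=\min\{k\ge1\colon\|S^0_{n,k}\|^2=T_n\}.$$
Let $c_\varepsilon$ be the integral operator with kernel $C_\varepsilon(t,t')=\sum_{\ell\in\mathbb Z}\mathrm{Cov}(\varepsilon_0(t),\varepsilon_\ell(t'))$. By Lemma B.1 it is a covariance operator. It therefore has an orthonormal basis of eigenfunctions $(\phi_\ell)$, with summable eigenvalues $\lambda_\ell\ge0$.

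### 2.1 Limit theory for the detector

Let $(B_\ell\colon\ell\in\mathbb N)$ be independent standard Brownian bridges.

**Theorem 2.1.** *If $\delta=0$, then*
$$T_n\xrightarrow{\mathcal D}\sup_{0\le x\le1}\sum_{\ell=1}^\infty\lambda_\ell B_\ell^2(x)\qquad(n\to\infty).$$

**Theorem 2.2.** *If $n\|\delta\|^2\to\infty$, in particular if $\delta\ne0$ is fixed, then $T_n\to\infty$ in probability.*

### 2.2 Limit theory for the break date estimator

For $x\in\mathbb R$, define
$$h(x)=\min\{x,0\}-\theta x\qquad\text{and}\qquad S(x)=\int_0^x\varepsilon_{\lceil y\rceil}\,dy .$$
Thus $h(x)$ equals $(1-\theta)x$ for $x<0$ and $-\theta x$ for $x\ge0$. The process $S$ is linear between integers, with $S(0)=0$ and $S(j)-S(j-1)=\varepsilon_j$ for all $j\in\mathbb Z$.

**Theorem 2.3.** *Let $\delta\neq0$ be fixed, and let $\mathcal A$ be the set of maximizers of*
$$P(j)=\|\delta\|^2h(j)-\langle\delta,S(j)\rangle,\qquad j\in\mathbb Z.$$
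*Then $\mathcal A$ is almost surely finite and nonempty, and there are random sets $\mathcal A_n$, each distributed as $\mathcal A$, such that $\mathbb P(\hat k^*_n-k^*\in\mathcal A_n)\to1$. In particular, if the maximizer is almost surely unique, then*
$$\hat k_n^*-k^*\xrightarrow{\mathcal D}\arg\max_{j\in\mathbb Z}P(j)\qquad(n\to\infty).$$

Uniqueness holds, for example, if $\langle\delta,S(j)\rangle$ has a continuous distribution for every $j\ge1$.

The statement in ARS differs in two respects. It has the noise term $+\sum_{i=1}^j\langle\delta,\varepsilon_i\rangle$ for $j>0$, and it asserts convergence to the smallest maximizer even when there are ties. Section C shows that each of these can make the assertion false.

**Theorem 2.4.** *Let $\delta=\delta_n\ne0$ satisfy $\|\delta_n\|\to0$, $n\|\delta_n\|^2\to\infty$ and $\langle c_\varepsilon\delta_n,\delta_n\rangle/\|\delta_n\|^2\to\sigma^2$, where $\sigma\ge0$. Let $Q=h+\sigma W$, with $W$ a two-sided standard Brownian motion. Then $Q$ has an almost surely unique maximizer, and*
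$$\|\delta_n\|^2(\hat k_n^*-k^*)\xrightarrow{\mathcal D}\arg\max_{x\in\mathbb R}Q(x)\qquad(n\to\infty).$$

The last result concerns the estimator when there is no break. The condition $c_\varepsilon\neq0$ is needed for its limit to be defined.

**Theorem 2.5.** *If $\delta=0$ and $c_\varepsilon\ne0$, then $\hat k^*_n/n$ converges in distribution to the almost surely unique maximizer of $\sum_\ell\lambda_\ell B_\ell^2$ on $[0,1]$.*

## A Proofs

Let $\Gamma=\sum_\ell\sqrt{\lambda_\ell}\,W_\ell\,\phi_\ell$, where the $W_\ell$ are independent two-sided standard Brownian motions. Only two properties of the errors are used in this section. By Lemma B.1, there is a constant $K$ such that, for all real $a>0$ and with $j$ ranging over the integers,
$$\mathbb E\max_{|j|\le a}\|S(j)\|^2\le Ka\qquad\text{and}\qquad\mathbb E\sup_{|j|\ge a}\frac{\|S(j)\|^2}{j^2}\le\frac{4K}a. \tag{A.1}$$
By Lemma B.2, for every $N>0$,
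$$a^{-1/2}S(a\,\cdot)\xrightarrow{\mathcal D}\Gamma\quad\text{in }C([-N,N],H)\qquad(a\to\infty). \tag{A.2}$$

Theorems 2.4 and 2.5 also use two standard facts about maximizers.

*Argmax theorem* (van der Vaart and Wellner, 1996, Theorem 3.2.2). Let $\Psi_n$ and $\Psi$ be random continuous real functions on $\mathbb R$ or $[0,1]$, with $\Psi_n\to\Psi$ in distribution in the uniform norm on each compact set. Suppose that $\Psi$ has an almost surely unique maximizer. If $x_n=O_P(1)$ and $\Psi_n(x_n)\ge\sup\Psi_n-o_P(1)$, then $x_n\to\arg\max\Psi$ in distribution.

*Uniqueness lemma* (Kim and Pollard, 1990, Lemma 2.6). Let $\Psi$ be a Gaussian process with continuous paths on a $\sigma$-compact metric space, with $\mathrm{Var}(\Psi(s)-\Psi(t))>0$ for $s\ne t$. Then $\Psi$ almost surely has at most one maximizer.

### A.1 Proof of Theorems 2.1 and 2.2

*Proof of Theorem 2.1.* The path $x\mapsto n^{-1/2}(S(nx)-xS(n))$ is the polygon that takes the value $S^0_{n,k}$ at $x=k/n$. By convexity, its norm is maximal at a vertex. Hence (A.2) and the continuous mapping theorem give
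$$T_n=\sup_{0\le x\le1}\frac{\|S(nx)-xS(n)\|^2}{n}\xrightarrow{\mathcal D}\sup_{0\le x\le1}\|\Gamma(x)-x\Gamma(1)\|^2 .$$
By Parseval's identity this is the stated limit, with $B_\ell(x)=W_\ell(x)-xW_\ell(1)$. $\square$

*Proof of Theorem 2.2.* Put $V_k=-\sqrt n\,S^0_{n,k}$. By (2.1),
$$V_k=G_k\delta-Z_k,\qquad G_k=\min\{k,k^*\}-\frac{kk^*}n\ge0,\qquad Z_k=S(k)-\frac knS(n). \tag{A.3}$$
According to (A.1), $\zeta_n=\max_{1\le k\le n}\|Z_k\|=O_P(\sqrt n)$. Since $G_{k^*}/n\to\theta(1-\theta)$, it follows that $\sqrt{T_n}\ge(G_{k^*}\|\delta\|-\zeta_n)/\sqrt n\to\infty$ in probability. $\square$

### A.2 Proof of Theorems 2.3 and 2.4

Write $\hat k=\hat k^*_n$, $\hat\jmath=\hat k-k^*$ and $u=\delta/\|\delta\|$. For $x\in\mathbb R$, let
$$S^*(x)=S(k^*+x)-S(k^*)\qquad\text{and}\qquad P_n(x)=\langle h(x)\delta-S^*(x),\delta\rangle .$$
By stationarity, $S^*$ has the same law as $S$. Both theorems follow from the next lemma.

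**Lemma A.1.** *If $n\|\delta\|^2\to\infty$, then $\|\delta\|^2\hat\jmath=O_P(1)$ and $P_n(\hat\jmath)=\sup_{j\in\mathbb Z}P_n(j)-o_P(1)$.*

*Proof.* Let $\hat u=V_{\hat k}/\|V_{\hat k}\|$, with $\hat u=u$ if $V_{\hat k}=0$. For every $k$,
$$\langle V_k,\hat u\rangle\le\|V_k\|\le\|V_{\hat k}\|=\langle V_{\hat k},\hat u\rangle .$$
Therefore $\hat\jmath$ is an exact maximizer of
$$L_n(j)=\|\delta\|\,\langle V_{k^*+j}-V_{k^*},\hat u\rangle,\qquad 1\le k^*+j\le n .$$

By (A.3), $V_{\hat k}$ is within $\zeta_n$ of $G_{\hat k}\delta$, which is a nonnegative multiple of $u$. It is thus within $2\zeta_n$ of $\|V_{\hat k}\|u$. Theorem 2.2 now yields $\|\hat u-u\|\le2\zeta_n/\sqrt{nT_n}=o_P(1)$. Again by (A.3),
$$V_{k^*+j}-V_{k^*}=h(j)\delta-S^*(j)+jr_n,\qquad r_n=\frac{S(n)}n+\Big(\theta-\frac{k^*}n\Big)\delta,$$
and $\|r_n\|\le O_P(n^{-1/2})+\|\delta\|/n=o_P(\|\delta\|)$. Because $|h(j)|\le|j|$, it follows that, simultaneously for all $j$ in the domain of $L_n$,
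$$|L_n(j)-P_n(j)|\le\xi_n\big(\|\delta\|^2|j|+\|\delta\|\,\|S^*(j)\|\big),\qquad \xi_n=\|\hat u-u\|+\frac{\|r_n\|}{\|\delta\|}=o_P(1). \tag{A.4}$$

Let $\kappa=\min\{\theta,1-\theta\}$, so that $h(j)\le-\kappa|j|$. Fix $N>0$, set $a=N/\|\delta\|^2$, and consider the event
$$E=\Big\{\xi_n\le\frac\kappa4\ \text{ and }\ \|S^*(j)\|\le\frac\kappa4\|\delta\||j|\text{ for all }|j|\ge a\Big\}.$$
By (A.1) and Markov's inequality, $\mathbb P(E^c)\le64K/(\kappa^2N)+o(1)$. On $E$ and for $|j|\ge a$, the definition of $P_n$ and (A.4) give
$$P_n(j)\le-\frac{3\kappa}4\|\delta\|^2|j|<0\qquad\text{and}\qquad L_n(j)\le-\frac\kappa4\|\delta\|^2|j|<0 .$$
Both functions vanish at $0$, so on $E$ both are maximized only in $\{|j|<a\}$. In particular, $\|\delta\|^2|\hat\jmath|<N$ on $E$.

Since $a=o(n)$, the window $\{|j|\le a\}$ lies in the domain of $L_n$ for large $n$. Hence, on $E$,
$$0\le\sup_{j\in\mathbb Z}P_n(j)-P_n(\hat\jmath)\le2\max_{|j|\le a}|L_n(j)-P_n(j)|\le2\xi_n\Big(N+\|\delta\|\max_{|j|\le a}\|S^*(j)\|\Big).$$
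The last bracket is $O_P(1)$ by (A.1). Letting $n\to\infty$ and then $N\to\infty$ proves both claims. $\square$

*Proof of Theorem 2.3.* The second bound in (A.1) implies that $\|S(j)\|/|j|\to0$ almost surely as $|j|\to\infty$. Hence $P(j)\to-\infty$. Consequently $\mathcal A$ is finite and nonempty, and the gap $\Delta$ between the two largest distinct values of $P$ is positive. Let $\mathcal A_n$ be the set of maximizers of $P_n$ on $\mathbb Z$. On $\mathbb Z$, the process $P_n$ has the law of $P$, so for every $t>0$,
$$\mathbb P(\hat\jmath\notin\mathcal A_n)\le\mathbb P(\Delta\le t)+\mathbb P\Big(\sup_jP_n(j)-P_n(\hat\jmath)>t\Big).$$
Apply Lemma A.1 and then let $t\downarrow0$. $\square$

*Proof of Theorem 2.4.* Let $a_n=\|\delta_n\|^{-2}$, $u_n=\delta_n/\|\delta_n\|$ and
$$Q_n(x)=P_n(a_nx)=h(x)-\big\langle u_n,a_n^{-1/2}S^*(a_nx)\big\rangle .$$
Fix $N$. By (A.2) and Skorokhod's representation theorem, there are copies of $a_n^{-1/2}S^*(a_n\cdot)$ that converge almost surely, uniformly on $[-N,N]$, to a copy of $\Gamma$. The corresponding copies of $Q_n$ equal $h-\langle u_n,\Gamma\rangle+o(1)$ uniformly. The process $-\langle u_n,\Gamma\rangle$ has the law of $\langle c_\varepsilon u_n,u_n\rangle^{1/2}W$. Thus $Q_n\to Q$ in distribution in $C[-N,N]$.

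The process $Q$ has a maximizer because $Q(x)\to-\infty$ as $|x|\to\infty$. It is unique by the uniqueness lemma if $\sigma>0$, and trivially if $\sigma=0$. Since $P_n$ is linear between integers, Lemma A.1 says that $x_n=\hat\jmath/a_n$ satisfies $x_n=O_P(1)$ and $Q_n(x_n)=\sup Q_n-o_P(1)$. The argmax theorem completes the proof. $\square$

### A.3 Proof of Theorem 2.5

Let $\Gamma^0(x)=\Gamma(x)-x\Gamma(1)$. As in the proof of Theorem 2.1, $\hat k/n$ maximizes a process that converges in distribution to $\|\Gamma^0\|$ in $C[0,1]$. By the argmax theorem, only uniqueness remains to be shown.

Let $\mathcal U$ consist of all $v$ with $0<\|v\|\le1$ in the closed span of $\{\phi_\ell\colon\lambda_\ell>0\}$. In the weak topology, $\mathcal U$ is metrizable and $\sigma$-compact, and the Gaussian process $\Psi(x,v)=\langle\Gamma^0(x),v\rangle$ is continuous on $(0,1)\times\mathcal U$. For $(x,v)\ne(y,w)$,
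$$\mathrm{Var}\big(\Psi(x,v)-\Psi(y,w)\big)=\sum_\ell\lambda_\ell\,\mathrm{Var}\big(\langle v,\phi_\ell\rangle B_\ell(x)-\langle w,\phi_\ell\rangle B_\ell(y)\big)>0,$$
because a Brownian bridge has a nonsingular covariance matrix at distinct interior points. Each maximizer $x$ of $\|\Gamma^0\|$ lies in $(0,1)$ and yields the maximizer $(x,\Gamma^0(x)/\|\Gamma^0(x)\|)$ of $\Psi$. By the uniqueness lemma there is only one. $\square$

## B Technical lemmas

This section proves (A.1) and (A.2) from two textbook results.

*Doob's inequality.* A nonnegative submartingale $(R_k)$ satisfies $|\max_{k\le r}R_k|_2\le2|R_r|_2$. It is used in the following two-sided form. If $D_0=0$ and the increments of $(D_k\colon k\in\mathbb Z)$ are $H$-valued martingale differences with $|D_k-D_{k-1}|_2=s$, then
$$\Big|\max_{|k|\le a}\|D_k\|\Big|_2\le4s\sqrt a,\qquad a>0. \tag{B.1}$$
Indeed, let $r=\lfloor a\rfloor$ and use $\|D_k\|\le\|D_k-D_{-r}\|+\|D_{-r}\|$. The first term is a submartingale and the increments are orthogonal, which gives the bound $2s\sqrt{2r}+s\sqrt r$.

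In continuous time, the same argument shows that the series defining $\Gamma$ converges locally uniformly in mean square. This construction gives a two-sided Brownian motion with any prescribed covariance operator on a separable Hilbert space. Such a process $D$ satisfies (B.1) with $k$ real and $s=|D(1)|_2$.

*Donsker's theorem* (see Billingsley, 1968). Let $(Y_b\colon b\in\mathbb Z)$ be iid, centered, square integrable vectors in a finite-dimensional space, and let $U(x)=\int_0^xY_{\lceil y\rceil}dy$. As $a\to\infty$, the process $a^{-1/2}U(a\,\cdot)$ converges in distribution, in the uniform norm on $[-N,N]$, to a two-sided Brownian motion with the covariance of $Y_1$. This is the usual theorem, applied to the two independent half-lines.

Let $\mathcal F_k=\sigma(\eta_i\colon i\le k)$. The variable $\varepsilon'_\ell$ is centered and independent of $\mathcal F_0$, and $\mathbb E[\varepsilon_\ell'|\mathcal F_\ell]=\mathbb E[\varepsilon_\ell|\eta_1,\dots,\eta_\ell]$. Conditioning $\varepsilon_\ell-\varepsilon_\ell'$ on $\mathcal F_0$ and on $\mathcal F_\ell$ therefore gives
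$$\big|\mathbb E[\varepsilon_\ell|\mathcal F_0]\big|_2\le\nu_\ell\qquad\text{and}\qquad\big|\varepsilon_\ell-\mathbb E[\varepsilon_\ell|\eta_1,\dots,\eta_\ell]\big|_2\le\nu_\ell . \tag{B.2}$$
Following Gordin (1969), define for $k\in\mathbb Z$
$$z_k=\sum_{\ell\ge1}\mathbb E[\varepsilon_{k+\ell}|\mathcal F_k]\qquad\text{and}\qquad M_k=S(k)+z_k-z_0 .$$
The sequence $(z_k)$ is stationary with $|z_k|_2\le\nu$, and $\mathbb E[\varepsilon_k+z_k|\mathcal F_{k-1}]=z_{k-1}$. Hence the increments $M_k-M_{k-1}=\varepsilon_k+z_k-z_{k-1}$ are stationary martingale differences, and $|M_k-S(k)|_2\le2\nu$.

**Lemma B.1.** *The covariance operator of $M_1$ is $c_\varepsilon$, and (A.1) holds.*

*Proof.* By (B.2), the autocovariance kernel at lag $\ell\ge1$ has norm at most $|\varepsilon_0|_2\nu_\ell$ in $L^2([0,1]^2)$. The series defining $C_\varepsilon$ thus converges absolutely, and for $f\in H$,
$$\langle c_\varepsilon f,f\rangle=\lim_{n\to\infty}\frac{\mathbb E\langle S(n),f\rangle^2}n=\lim_{n\to\infty}\frac{\mathbb E\langle M_n,f\rangle^2}n=\mathbb E\langle M_1,f\rangle^2 .$$
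As $c_\varepsilon$ is symmetric, this proves the first claim.

Next, (B.1) and $\max_j\|z_j\|^2\le\sum_j\|z_j\|^2$ yield
$$\Big|\max_{|j|\le a}\|S(j)\|\Big|_2\le4|M_1|_2\sqrt a+2\nu\sqrt{2a+1}.$$
This gives the first bound in (A.1) for $a\ge1$. For $a<1$ its left-hand side is zero. Splitting $\{|j|\ge a\}$ into the ranges $2^ra\le|j|<2^{r+1}a$ bounds the second expectation in (A.1) by $\sum_{r\ge0}K2^{r+1}a/(2^ra)^2=4K/a$. $\square$

**Lemma B.2.** *The invariance principle (A.2) holds.*

*Proof.* Fix $m\in\mathbb N$, and let $\Pi$ be the orthogonal projection onto the span of $\phi_1,\dots,\phi_m$. The vectors
$$Y_b=\Pi\,\mathbb E\big[S(bm)-S(bm-m)\,\big|\,\eta_{bm-m+1},\dots,\eta_{bm}\big],\qquad b\in\mathbb Z,$$
are iid, centered and finite-dimensional. Let $U(x)=\int_0^xY_{\lceil y\rceil}dy$. By Lemma B.1 and (B.2),
$$|M_m-Y_1|_2\le|M_m-\Pi M_m|_2+|M_m-S(m)|_2+|\Pi S(m)-Y_1|_2\le\Big(m\sum_{\ell>m}\lambda_\ell\Big)^{1/2}+3\nu .$$
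Consequently,
$$\rho_m=m^{-1/2}|M_m-Y_1|_2\to0\qquad(m\to\infty). \tag{B.3}$$
Inequality (B.1) now transfers this one-block estimate to whole paths, first for the sums and then for the Gaussian limits.

Each $Y_b$ is $\mathcal F_{bm}$-measurable and independent of $\mathcal F_{bm-m}$. The increments of $b\mapsto M_{bm}-U(b)$ are therefore martingale differences, with $s=\rho_m\sqrt m$. By (B.1),
$$\Big|\max_{|b|\le aN/m}\|M_{bm}-U(b)\|\Big|_2\le4\rho_m\sqrt{aN}. \tag{B.4}$$
For $|x|\le N$, let $b$ be $ax/m$ rounded toward zero. Then
$$\|S(ax)-U(ax/m)\|\le\|M_{bm}-U(b)\|+m\max_i\|\varepsilon_i\|+2\max_i\|z_i\|+\max_i\|Y_i\|, \tag{B.5}$$
where the maxima are over $|i|\le aN+1$. Each of these maxima is $o_P(\sqrt a)$ by the union bound, since $a\,\mathbb P(\|Y\|^2>ta)\to0$ for every $t>0$ and every square integrable $Y$.

Realize $\Gamma$ as the first component of a two-sided Brownian motion $(\Gamma,\Gamma_m)$ in $H\times H$ with the covariance of $m^{-1/2}(M_m,Y_1)$. This is possible because $m^{-1/2}M_m$ has covariance operator $c_\varepsilon$. Then $\Gamma-\Gamma_m$ is a Brownian motion with $s=\rho_m$, so (B.1) gives
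$$\Big|\sup_{|x|\le N}\|\Gamma(x)-\Gamma_m(x)\|\Big|_2\le4\rho_m\sqrt N. \tag{B.6}$$

By Donsker's theorem, $a^{-1/2}U(a\cdot/m)\to\Gamma_m$ in distribution as $a\to\infty$. Together with (B.4)–(B.6), this shows that every bounded 1-Lipschitz function $F$ on $C([-N,N],H)$ satisfies
$$\limsup_{a\to\infty}\big|\mathbb EF\big(a^{-1/2}S(a\,\cdot)\big)-\mathbb EF(\Gamma)\big|\le8\rho_m\sqrt N .$$
The left-hand side does not depend on $m$, so it vanishes by (B.3). Such functions $F$ determine convergence in distribution. $\square$

## C Two examples on the fixed break limit

The limit printed in ARS is the smallest maximizer of $\|\delta\|^2h(j)+\langle\delta,S_{\varepsilon,j}\rangle$. Here $S_{\varepsilon,j}$ is read as $\sum_{i=1}^j\varepsilon_i$ for $j\ge0$ and as $\sum_{i=j}^{-1}\varepsilon_i$ for $j<0$. In both examples, $\theta=1/2$, $\|\delta\|=1$ and $\varepsilon_i=s_i\delta$ with iid centered real variables $s_i$.

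*The sign.* Let $s_i+1/2$ be exponential with mean $1/2$. Then $P(j)=-\sum_{i=1}^j(s_i+1/2)<0$ for all $j>0$, so $\mathbb P(\hat k>k^*)\to0$ by Theorem 2.3. The printed limit, however, is positive with positive probability. This is because $s_1$ is unbounded above and independent of $(s_i\colon i\le0)$.

*Ties.* Let $s_i=\pm1/2$ with equal probabilities. With either sign convention the limit process is nonpositive and vanishes at $0$, so its smallest maximizer is at most $0$. For even $n$, (A.3) gives $V_k=v_k\delta$ with $v_0=0$ and
$$v_k-v_{k-1}=\tfrac12-\mathbb 1\{k>k^*\}-s_k+\bar s_n,\qquad \bar s_n=\frac1n\sum_{i=1}^ns_i .$$
If $\bar s_n>0$ and $s_{k^*+1}=-1/2$, then $0<v_1<\dots<v_{k^*+1}$, and hence $\hat k>k^*$. The probability of this event tends to $1/4$. Thus $\hat k-k^*$ does not converge in distribution to the smallest maximizer.

## References

[1] Aue, A., Gabrys, R., Horváth, L. & P. Kokoszka (2009). Estimation of a change-point in the mean function of functional data. *Journal of Multivariate Analysis* **100**, 2254–2269.

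[2] Aue, A., Rice, G. & O. Sönmez (2018). Detecting and dating structural breaks in functional data without dimension reduction. *Journal of the Royal Statistical Society, Series B* **80**, 509–529. Preprint arXiv:1511.04020, with online supplement.

[3] Bai, J. (1994). Least squares estimation of a shift in linear processes. *Journal of Time Series Analysis* **15**, 453–472.

[4] Berkes, I., Horváth, L. & G. Rice (2013). Weak invariance principles for sums of dependent random functions. *Stochastic Processes and their Applications* **123**, 385–403.

[5] Billingsley, P. (1968). *Convergence of Probability Measures*. Wiley, New York.

[6] Cerovecki, C. & S. Hörmann (2017). On the CLT for discrete Fourier transforms of functional time series. *Journal of Multivariate Analysis* **154**, 282–295.

[7] Cuny, C. (2017). Invariance principles under the Maxwell–Woodroofe condition in Banach spaces. *The Annals of Probability* **45**, 1578–1611.

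[8] Dedecker, J. & F. Merlevède (2003). The conditional central limit theorem in Hilbert spaces. *Stochastic Processes and their Applications* **108**, 229–262.

[9] Gordin, M.I. (1969). The central limit theorem for stationary processes. *Soviet Mathematics Doklady* **10**, 1174–1176.

[10] Heinrichs, F. & L.A. Rodríguez (2026). A functional central limit theorem for locally stationary time series in Banach spaces. Preprint arXiv:2609.25791.

[11] Hörmann, S. & P. Kokoszka (2010). Weakly dependent functional data. *The Annals of Statistics* **38**, 1845–1884.

[12] Jirak, M. (2013). On weak invariance principles for sums of dependent random functionals. *Statistics & Probability Letters* **83**, 2291–2296.

[13] Kim, J. & D. Pollard (1990). Cube root asymptotics. *The Annals of Statistics* **18**, 191–219.

[14] Kirch, C., Ranošová, H. & M. Wendler (2026). Fully functional weighted testing for abrupt and gradual location changes in functional time series. Preprint arXiv:2601.16058.

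[15] Major, P. (1978). On the invariance principle for sums of independent identically distributed random variables. *Journal of Multivariate Analysis* **8**, 487–517.

[16] Sharipov, O., Tewes, J. & M. Wendler (2016). Sequential block bootstrap in a Hilbert space with application to change point analysis. *The Canadian Journal of Statistics* **44**, 300–322.

[17] Torgovitski, L. (2016). Detecting changes in Hilbert space data based on "repeated" and change-aligned principal components. Preprint arXiv:1509.07409.

[18] van der Vaart, A.W. & J.A. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer-Verlag, New York.

[19] Wang, T. & R.J. Samworth (2018). High dimensional change point estimation via sparse projection. *Journal of the Royal Statistical Society, Series B* **80**, 57–83.
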